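# The Optimal Linear Rate for Decision-Dependent Optimization with Matrix–Vector Access to the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated projected gradient descent handles decision-dependent linear constraints by solving a quadratic program at every iteration. We ask how far its cost can be reduced when the constraint matrix $G$ is accessed through matrix–vector products. We assume a known smooth and strongly convex loss, a matrix of full row rank with known singular value bounds, and sensitivities below a threshold that guarantees a unique equilibrium. A round consists of one product with $G$, one with $G^{\rm T}$ and one deployment. We determine exactly the best dimension-independent linear rate per round. A primal–dual method attains it without projecting onto the feasible sets, and high-dimensional linear–quadratic examples show that no randomized method is faster. When the distribution maps are known, the number of products grows as the inverse square root of the stability margin if only the objective reacts to decisions. It grows as the inverse of the margin if only the constraints react.

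## 1 Introduction

Prices, classifiers and allocation rules often change the data on which they are evaluated. The usual goal in this situation is an equilibrium, that is, a decision that is optimal for the distribution it induces [3]. Wang et al. [2] extended this model to linear constraints whose right-hand side also reacts to the decision, and proposed repeated dual ascent (RDA).

In [1], the same authors introduced repeated projected gradient descent (RPGD). They proved linear convergence for small sensitivities and argued that RPGD is cheaper than RDA because it needs only a gradient and a projection per iteration. For a large constraint matrix $G$, however, the projection is itself computed iteratively from products with $G$ and $G^{\rm T}$. Counting these products puts RPGD, RDA and their possible improvements on one scale.

This paper finds the best rate on that scale. We use the assumptions of [1] on the loss, the distribution maps and the rank of $G$, and allow any constraint sensitivity $\epsilon_g$ below a threshold $\epsilon_g^*$. Computations with the loss are free, and the dimension is unrestricted. We give a method with error $O(\rho^N)$ after $N$ rounds and prove that every randomized method has worst-case error $\Omega(\rho^N)$, with the same $\rho$. There is such a rate both when the distribution maps are known and when they are observed only through deployments.

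The rate is governed by the condition number
$$\mathcal C=\frac{\sigma_+}{\epsilon_g^*-\epsilon_g},$$
where $\sigma_+$ bounds $\|G\|_2$. With known maps, the number of individual products needed per factor $e$ of accuracy lies asymptotically between $\mathcal C-1$ and $3\mathcal C+1$. It is $(2+o(1))\,\mathcal C$ as the condition number of the loss grows.

The closest earlier results concern problems without decision dependence. For equality-constrained strongly convex minimization, the number of products is known up to a constant factor [6,7]. For linear systems, lower bounds go back to Nemirovsky [8], and randomized methods are treated in [9]. Exact rates per gradient evaluation are given in [10,11]. The lower bounds for performative prediction in [4,5] count deployments. To our knowledge, none of these works bounds the number of products under decision-dependent constraints.

Section 2 describes the model. Section 3 defines the rate and presents the method. Section 4 constructs the examples and proves the lower bound, and Section 5 concludes.

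## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part and $\otimes$ for the Kronecker product.

### 2.1 Problem Definition

An instance consists of a twice continuously differentiable loss $l$, a matrix $G\in\mathbb R^{m\times n}$ and two distribution maps $\mathcal D,\mathcal D_g$. Put
$$f_{x'}(x)=\mathbb E_{z\sim\mathcal D(x')}[l(x,z)],\qquad \xi(x')=\mathbb E_{w\sim\mathcal D_g(x')}[w].$$

**Definition 1** (Constrained equilibrium point [2]). A point $x_s$ is an equilibrium if it minimizes $f_{x_s}(x)$ subject to $Gx\le\xi(x_s)$. Equivalently, for some multiplier $\lambda_s$,
$$\nabla f_{x_s}(x_s)+G^{\rm T}\lambda_s=0,\qquad 0\le\lambda_s\perp\xi(x_s)-Gx_s\ge0.\tag{1}$$

**Definition 2** (Method of type $(i,j)$). Let $i,j\in\{0,1\}$. A method is given the loss, the constants of Section 2.2 and a starting pair $(x_0,\lambda_0)$. It is also given the whole map $\mathcal D$ if $i=0$, and the whole map $\mathcal D_g$ if $j=0$. In each *round* it chooses $v,x\in\mathbb R^n$ and $\lambda\in\mathbb R^m$, and then receives
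$$Gv,\qquad G^{\rm T}\lambda,\qquad \mathcal D(x),\qquad \mathcal D_g(x).$$
Its choices and its output are arbitrary measurable functions of its inputs, the earlier answers and a random seed.

Type $(1,1)$ includes RDA and every implementation of RPGD that accesses $G$ only through products. Type $(0,0)$ isolates the cost of the products.

### 2.2 Key Assumptions

**Assumption 1.** The loss is $\gamma$-strongly convex in $x$. The gradient $\nabla_xl$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$, where $\beta_x>\gamma>0$.

**Assumption 2.** The maps $\mathcal D$ and $\mathcal D_g$ are $\epsilon$- and $\epsilon_g$-Lipschitz in the 1-Wasserstein distance.

**Assumption 3.** $\sigma_-^2I\preceq GG^{\rm T}\preceq\sigma_+^2I$, where $\sigma_->0$.

**Assumption 4.** $\epsilon\beta_z<\gamma$ and
$$\epsilon_g<\epsilon_g^*:=\frac{2\sigma_-\sqrt{(\gamma-\epsilon\beta_z)(\beta_x+\epsilon\beta_z)}}{\beta_x+\gamma}.$$

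With $\sigma_-^2=\lambda_{\min}(GG^{\rm T})$, the conditions of [1, Theorem 1] imply $\epsilon\beta_z<\gamma$ and $\epsilon_g<\epsilon_g^*/4$, and hence Assumption 4. For $\epsilon=0$, the number $\epsilon_g^*/\sigma_-$ is Wachsmuth's uniqueness threshold for quasi-variational inequalities with a moving set [12]. Lemma 1 below is a routine extension of that result.

Multiplying the loss by a positive constant does not change $x_s$, so we normalize $\beta_x+\gamma=2$. Put
$$h_0=1-\gamma>0,\qquad h_1=\epsilon\beta_z,\qquad h_*=h_0+h_1<1.$$
Then $\epsilon_g^*=\sigma_-\sqrt{1-h_*^2}$, and the Hessian of the loss in $x$ has eigenvalues in $[1-h_0,1+h_0]$. Together with Kantorovich–Rubinstein duality, this gives
$$\|\nabla f_{x'}(x)-\nabla f_{y'}(y)-(x-y)\|\le h_0\|x-y\|+h_1\|x'-y'\|.\tag{2}$$
The same duality shows that $\xi$ is $\epsilon_g$-Lipschitz.

**Lemma 1.** *Under Assumptions 1–4, system (1) has exactly one solution.*

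*Proof of Lemma 1:* Let $F(x)=\nabla f_x(x)$, and let $\Delta$ denote the difference between two evaluations. By (2), $\|\Delta F-\Delta x\|\le h_*\|\Delta x\|$. Hence $F$ is a bi-Lipschitz bijection, and
$$2\langle\Delta F,\Delta x\rangle\ge\|\Delta F\|^2+(1-h_*^2)\|\Delta x\|^2\ge2\sqrt{1-h_*^2}\,\|\Delta F\|\|\Delta x\|.$$
Put $x=F^{-1}(-G^{\rm T}\lambda)$ and $\Psi(\lambda)=\xi(x)-Gx$. Then $2\|\Delta x\|\ge\|\Delta F\|\ge\sigma_-\|\Delta\lambda\|$, and
$$\langle\Delta\Psi,\Delta\lambda\rangle=\langle\Delta\xi,\Delta\lambda\rangle+\langle\Delta F,\Delta x\rangle\ge(\epsilon_g^*-\epsilon_g)\|\Delta x\|\|\Delta\lambda\|.$$
Thus $\Psi$ is Lipschitz and strongly monotone, so $0\le\lambda\perp\Psi(\lambda)\ge0$ has a unique solution. $\square$

We measure the initial error by $R_0=\|x_0-x_s\|+\sigma_-\|\lambda_0-\lambda_s\|$.

## 3 Algorithm

We first define the rate. For $0<h\le r\le1$, let
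$$p=(1+r)\sqrt{r^2+h^2-2rh^2},\qquad q=(1-r)\sqrt{r^2+h^2+2rh^2},\qquad k=2(r^2-h^2).$$
For $r<1$, expanding gives
$$\frac{p^2}{1+r}-\frac{q^2}{1-r}=rk.\tag{3}$$

**Lemma 2.** *Under Assumptions 1–4, for each type $(i,j)$ there are $\omega,c>0$ and $0<h\le r<1$ such that*
$$h=h_0+h_1e^{i\omega},\qquad \big(\sigma_-\cosh\omega,\ \sigma_+\sinh\omega,\ \epsilon_ge^{j\omega}\big)=c\,(p,q,k).\tag{4}$$
*Put $\varsigma=i\sigma_-h_1/\sqrt{1-h_*^2}$. Every such solution satisfies*
$$\frac{\sqrt{1+3h_*^2}\,\sigma_++j\epsilon_g+h_*\varsigma}{\epsilon_g^*-\epsilon_g}-1\ \le\ \frac1\omega\ \le\ \frac{2\sigma_++j\epsilon_g+2\varsigma}{\epsilon_g^*-\epsilon_g}+1.\tag{5}$$

Here and below, $i$ and $j$ are the indices of Definition 2, and all quantities are real.

*Proof of Lemma 2:* Fix $h<1$. The ratio $2rh^2/(r^2+h^2)$ decreases for $r\ge h$. Therefore $q/p$ decreases strictly from $\sqrt{(1-h)/(1+h)}$ at $r=h$ to $0$ at $r=1$.

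Now let $h$ depend on $\omega$ as in (4). Let $\omega_0$ be the first point at which
$$(\sigma_+/\sigma_-)\tanh\omega=\sqrt{(1-h)/(1+h)}.$$
It exists because the right side is bounded away from $1$ from below, and $h<1$ on $[0,\omega_0]$. On this interval, the equation $q/p=(\sigma_+/\sigma_-)\tanh\omega$ determines $r$ continuously. Put $c=\sigma_-\cosh\omega/p$. Then $ck$ equals $\epsilon_g^*$ at $0$ and vanishes at $\omega_0$. Hence $ck=\epsilon_ge^{j\omega}$ for some $\omega\in(0,\omega_0]$, which proves (4).

To prove (5), put $\ell=\sqrt{1-h^2}$. We claim that
$$\sqrt{1+3h^2}\,q\le\ell p-k\le2q.\tag{6}$$
For $X_1\ge X_2\ge0$ and $Y_1\ge Y_2\ge0$ we have
$$X_1Y_1-X_2Y_2\ge\sqrt{(X_1^2-X_2^2)(Y_1^2-Y_2^2)}.$$
Take $X=\big(p/\sqrt{1+r},\,q/\sqrt{1-r}\big)$ and $Y=\big(\ell\sqrt{1+r},\,\sqrt{(1+3h^2)(1-r)}\big)$. By (3), $X_1^2-X_2^2=rk$. Also $Y_1^2-Y_2^2=2r-2h^2(2-r)\ge k/r$. This gives the left inequality in (6).

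For the right inequality, write $p/(1+r)=\sqrt{r^2\ell^2+h^2(1-r)^2}$. The AM–GM inequality gives $\ell p/(1+r)\le r\ell^2+h^2(1-r)^2/(2r)$. Consequently,
$$\ell p-k\le(1-r)\Big(r+2h^2+\frac{h^2(1+r^2)}{2r}\Big)\le2(1-r)(r+h^2)\le2q.$$

Multiply (6) by $c$ and use $0\le\sigma_-\ell(\cosh\omega-1)\le\sigma_+(\cosh\omega-1)$ and $h\ge h_*$. We obtain
$$\sqrt{1+3h_*^2}\,\sigma_+(1-e^{-\omega})\le\sigma_-\ell-\epsilon_ge^{j\omega}\le2\sigma_+(e^\omega-1).$$
With $\ell_*=\sqrt{1-h_*^2}$, we have
$$\epsilon_g^*-\epsilon_g=(\sigma_-\ell-\epsilon_ge^{j\omega})+j\epsilon_g(e^\omega-1)+\sigma_-\frac{(h-h_*)(h+h_*)}{\ell_*+\ell}.$$
The last term lies between $h_*\varsigma(e^\omega-1)$ and $2\varsigma(e^\omega-1)$. Let $A_-$ and $A_+$ be the two numerators in (5). We have shown that
$$A_-(1-e^{-\omega})\le\epsilon_g^*-\epsilon_g\le A_+(e^\omega-1).$$
Finally, $1/\omega$ lies between $1/(e^\omega-1)$ and $1/(1-e^{-\omega})$, and these two numbers differ by one. $\square$

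Fix a solution of (4). The rate is
$$\rho=e^{-\omega},$$
and the parameters of the method are
$$\theta=\frac1{1+r},\quad \nu=\frac{2r}{1-r^2},\quad \alpha=\frac{1-\rho^2}{2\rho^2},\quad \eta=\alpha\nu-\theta,\quad \tau=\sinh^2\!\omega\,\Big(\frac{\sigma_+^2}{1-r}-\frac{\sigma_-^2}{1+r}\Big).$$

---
**Algorithm 1** Relaxed Primal–Dual Leapfrog

**Input:** $x_0,\lambda_0$. Set $\lambda_{-1}=\zeta_{-1}=\zeta_0=\lambda_0$ and $y_{-1}=y_0=x_0+\theta G^{\rm T}\lambda_0$.

**For** $t=0,1,2,\dots$

1. Put $v_t=y_t-\theta G^{\rm T}\zeta_t$. Obtain $Gv_t$ and $G^{\rm T}\lambda_t$, and deploy $x_t$.
2. Writing $F_{t+1}=\nabla f_{x_{t+1-i}}(x_{t+1})$, find $x_{t+1}$ such that
$$x_{t+1}+\eta F_{t+1}=y_{t-1}-\alpha\nu G^{\rm T}\lambda_t.$$
3. Put $\hat y=x_{t+1}-\theta F_{t+1}$ and
$$\hat\lambda=\left[\frac{\tau\lambda_{t-1}+\alpha\big(\theta\sigma_-^2\zeta_t+Gv_t-\xi(x_{t+1-j})\big)}{\tau+\alpha\theta\sigma_-^2}\right]_+.$$
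4. Put
$$y_{t+1}=(1+\rho^2)\hat y-\rho^2y_{t-1},\quad \lambda_{t+1}=(1+\rho^2)\hat\lambda-\rho^2\lambda_{t-1},\quad \zeta_{t+1}=\rho^2\zeta_{t-1}+(1-\rho^2)\lambda_t.$$

**Output:** the sequence $\{x_t\}$.

---

We have $v_0=x_0$, and for $t\ge1$ the vector $G^{\rm T}\zeta_t$ is a linear combination of earlier answers. Each iteration is therefore one round of a method of type $(i,j)$.

The number $\eta$ may be negative, but $\eta>-1/(1+h)$, so
$$1+\eta>|\eta|h.\tag{7}$$
By (2), (7) and the contraction principle, step 2 has a unique solution. If $i=1$ or $\epsilon=0$, it is a single unconstrained strongly convex minimization.

The recursion draws on the three-term iterations of Concus, Golub and Widlund for the identity plus a skew operator [13,14], and on over-relaxed primal–dual splitting [15]. Its analysis enlarges the space by a matrix square root, a device used in [16]. Here the root is $(GG^{\rm T}-\sigma_-^2I)^{1/2}$, and the variable $\zeta_t$ allows the method to run without computing it.

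The following theorem is proved in the Appendix.

**Theorem 1.** *Suppose Assumptions 1–4 hold. For every type and every starting pair, Algorithm 1 satisfies*
$$\|x_N-x_s\|\le M\rho^NR_0\qquad\text{for all }N\ge0.$$
*The constant $M$ depends only on the type and on the constants in the assumptions.*

**Remark 1.** For type $(1,1)$, an iteration needs one unconstrained minimization, whereas RDA needs two. Unlike RPGD, Algorithm 1 does not keep its iterates feasible. Their violation satisfies $\|[Gx_t-\xi(x_t)]_+\|\le(\sigma_++\epsilon_g)\|x_t-x_s\|$ and so decays at the rate $\rho$.

## 4 Worst-Case Examples

**Theorem 2.** *Fix constants as in Assumptions 1–4, a type $(i,j)$ and an integer $N\ge0$. Consider any randomized method of this type that outputs $x_N$ after $N$ rounds. In sufficiently high dimension, there are an instance satisfying the assumptions and a starting pair with $R_0>0$ for which*
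$$\Pr\Big[\|x_N-x_s\|\ge\tfrac13\rho^{N+2}R_0\Big]\ge0.9.$$
*The loss is quadratic, and both distributions are point masses at affine functions of the decision. The bound also holds if each round contains any fixed number of simultaneous products and deployments.*

Theorems 1 and 2 show that $\rho$ is the optimal rate. In particular, it does not depend on the choice of solution in (4).

### 4.1 Construction

Choose unit vectors $e_1,e_2\in\mathbb R^2$ with $\langle e_1,e_2\rangle=-h$, and let $J$ be the reflection that exchanges them. The vectors
$$P=(1+r)(re_1+he_2),\qquad Q=(1-r)(re_1-he_2)$$
satisfy
$$\|P\|=p,\qquad\|Q\|=q,\qquad P+Q=2r(e_1+he_2),\qquad\langle P-Q,e_1\rangle=k.\tag{8}$$

Let $Z$ be an orthogonal $m\times m$ matrix and put $Z_\pm=(Z^{\rm T}\pm Z)/2$. Take $n=2m$ and
$$G=\frac{\sigma_-}{p}P^{\rm T}\otimes Z_++\frac{\sigma_+}{q}Q^{\rm T}\otimes Z_-.$$
The matrix $Z_+$ is symmetric, $Z_-$ is skew, they commute, and $Z_+^2-Z_-^2=I$. Therefore
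$$GG^{\rm T}=\sigma_-^2Z_+^2+\sigma_+^2(I-Z_+^2),$$
and Assumption 3 holds.

For vectors $g_0,\xi_0$ specified below, let
$$l(x,z)=\tfrac12\langle x,(I+h_0J\otimes I)x\rangle+\langle\beta_zz+g_0,x\rangle.$$
Let $\mathcal D(x)$ be the point mass at $\epsilon(J\otimes Z^i)x$, and let $\mathcal D_g(x)$ be the point mass at $\epsilon_g(e_1^{\rm T}\otimes Z^j)x+\xi_0$. Assumptions 1 and 2 hold.

Fix a unit vector $b\in\mathbb R^m$ and put
$$\psi=\sum_{u\ge0}\rho^uZ^ub,\qquad x_0=0,\qquad x_s=e_1\otimes\psi,\qquad\lambda_0=\frac{\mathbf 1}{2rc(1-\rho)},\qquad\lambda_s=\lambda_0-\frac\psi{2rc}.$$
Since $b=(I-\rho Z)\psi$, we have $\frac12\le\|\psi\|\le\frac1{1-\rho}$. In particular, $\lambda_s\ge0$.

Write $\equiv$ for equality up to a linear expression in $b$ and $Z^{\rm T}b$ whose coefficients do not depend on $Z$. The identities $Z\psi=\rho^{-1}(\psi-b)$ and $Z^{\rm T}\psi=\rho\psi+Z^{\rm T}b$ give
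$$Z_+\psi\equiv\cosh\omega\;\psi,\qquad Z_-\psi\equiv-\sinh\omega\;\psi.$$
By (4) and (8),
$$G^{\rm T}(\lambda_0-\lambda_s)\equiv\frac{P+Q}{2r}\otimes\psi=(e_1+he_2)\otimes\psi\equiv\nabla f_{x_s}(x_s)-g_0,$$
$$Gx_s\equiv ck\,\psi=\epsilon_g\rho^{-j}\psi\equiv\xi(x_s)-\xi_0.$$
We can thus choose $g_0$ and $\xi_0$, as fixed linear expressions in $b$, $Z^{\rm T}b$, $Z\mathbf 1$ and $Z^{\rm T}\mathbf 1$, so that (1) holds with all constraints active. By Lemma 1, $(x_s,\lambda_s)$ is the only solution. Since $\sigma_-/c\le p\le2\sqrt2\,r$,
$$R_0\le(1+\sqrt2)\|\psi\|.\tag{9}$$

### 4.2 Lower Bound

The next lemma says that, for random $Z$, each round uncovers at most one more term of $\psi$. Conditioning a rotation-invariant matrix on adaptive queries is a standard technique; see, for example, [17].

**Lemma 3.** *Fix integers $n_0\ge1$ and $u>t\ge0$, and let $Z$ be Haar distributed. In each of $t$ rounds, a deterministic procedure chooses at most $n_0$ vectors and receives their images under $Z$ and $Z^{\rm T}$. If $v$ is a function of the answers with $\|v\|\le1$, then*
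$$\mathbb E\langle v,Z^ub\rangle^2=O(1/m),$$
*with a constant depending only on $n_0,t,u$.*

*Proof of Lemma 3:* Answer the requests one at a time, and within each round answer those for $Z$ first. At every stage the answers determine $Z$ on a subspace $U$. By invariance of Haar measure, $Z$ is conditionally uniform among the orthogonal matrices with this restriction.

We build an orthonormal basis of $U$ along the way.

- A request $Zx$ adds a *forward* vector: the normalized component of $x$ orthogonal to $U$.
- A request $Z^{\rm T}x$ adds a *backward* vector $Z^{\rm T}a'$, where $a'$ is the normalized component of $x$ orthogonal to $ZU$.

If the component vanishes, we record the zero vector.

Suppose that, at some stage, $v'$ is determined by the answers, $\|v'\|\le1$ and $v'\perp ZU$. We claim that
$$\mathbb E\langle v',Z^ub\rangle^2=O(1/m)\qquad\text{for each fixed }u\ge1.\tag{10}$$
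To see this, reveal $Zb,\dots,Z^ub$ in turn, starting at that stage. Each step adds to $ZU$ either nothing or a unit vector that is conditionally uniform in the current $(ZU)^\perp$. This space has dimension $m-O(1)$. The unit vector $Z^ub$ lies in the enlarged range, so $\langle v',Z^ub\rangle^2$ is at most the sum of the squared inner products of $v'$ with the added vectors. This proves (10).

We now use induction on $t$. The case $t=0$ is (10). For $t\ge1$, write $v=Za+v'$ with $a\in U$ and $v'\perp ZU$. The term $v'$ is covered by (10). For the other term,
$$\langle Za,Z^ub\rangle^2\le\sum_{a''}\langle a'',Z^{u-1}b\rangle^2,$$
where the sum runs over the at most $2n_0t$ basis vectors.

Every forward vector is determined by the first $t-1$ rounds, so the induction hypothesis applies to it. For a backward vector, $\langle Z^{\rm T}a',Z^{u-1}b\rangle=\langle a',Z^ub\rangle$, and (10) applies at the stage just before its request. $\square$

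*Proof of Theorem 2:* Fix the seed of the method and use the instance above with $Z$ Haar distributed. One initial round of Lemma 3, with the vectors $b$ and $\mathbf 1$, determines the loss and every map that the method is given. Each round of the method can then be simulated by one round of Lemma 3. Hence $x_N$ is a function of $N+1$ such rounds.

Let $\hat\psi$ be the projection of $(e_1^{\rm T}\otimes I)x_N$ onto the ball of radius $1/(1-\rho)$ about the origin. Then $\|x_N-x_s\|\ge\|\hat\psi-\psi\|$. Put
$$\psi'=\sum_{u\ge N+2}\rho^uZ^ub=\rho^{N+2}Z^{N+2}\psi.$$
Apply Lemma 3 term by term, with $t=N+1$ and $v=(1-\rho)\hat\psi$, and with $t=0$ and $v=b$. The series are dominated by geometric series, so
$$\mathbb E|\langle\hat\psi,\psi'\rangle|\to0,\qquad\mathbb E|\langle\psi-\psi',\psi'\rangle|\to0\qquad(m\to\infty),$$
uniformly in the method and the seed. Moreover, $\|\psi'\|\ge\rho^{N+2}/2$. For large $m$, with probability at least $0.9$, we therefore have
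$$\|\psi-\hat\psi\|\ge\frac{\langle\psi-\hat\psi,\psi'\rangle}{\|\psi'\|}\ge0.9\|\psi'\|=0.9\rho^{N+2}\|\psi\|\ge\tfrac13\rho^{N+2}R_0,$$
where the last step uses (9). Averaging over the seed and then choosing $Z$ completes the proof. $\square$

### 4.3 Individual Products

Suppose both maps are known. Let $T(\delta)$ be the least number of individual products with $G$ or $G^{\rm T}$, in any adaptive order, that guarantees error at most $\delta R_0$ with probability at least $1/2$. The guarantee must hold for all instances and starting pairs in all dimensions.

**Corollary 1.** *Under Assumptions 1–4,*
$$\sqrt{1+3h_*^2}\;\mathcal C-1\le\liminf_{\delta\to0}\frac{T(\delta)}{\ln(1/\delta)}\le\limsup_{\delta\to0}\frac{T(\delta)}{\ln(1/\delta)}\le\Big(2+\sqrt{1-h_*^2}\Big)\mathcal C+1.$$
*If $\epsilon_g=0$, the optimal rate per pair of products is exactly*
$$\rho^2=\frac{\Gamma-1}{\Gamma+1},\qquad\Gamma=\frac{\sigma_+}{\sigma_-}\sqrt{\frac{\beta_x+\epsilon\beta_z}{\gamma-\epsilon\beta_z}}.$$

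*Proof of Corollary 1:* A single product is a special round. The lower bound therefore follows from Theorem 2 and (5) for type $(0,0)$.

For the upper bound, run Algorithm 1 with type $(0,1)$.

- The variables $(x_{t+1},y_{t+1},\zeta_{t+1})$ depend only on $(y_{t-1},\zeta_{t-1},\lambda_t)$, through the product $G^{\rm T}\lambda_t$.
- The variable $\lambda_{t+1}$ depends only on $(\lambda_{t-1},x_t,y_t,\zeta_t)$, through the product $Gv_t$.

It suffices to compute $\lambda_t$ for even $t$ and the other variables for odd $t$. For odd $N$, the point $x_N$ then costs $N$ products. Theorem 1 and (5) give the upper bound, since $\epsilon_g\le\sigma_+\sqrt{1-h_*^2}$.

If $\epsilon_g=0$, then (4) forces $r=h=h_*$ for both types, and $\tanh\omega=1/\Gamma$. $\square$

As $\beta_x/\gamma\to\infty$, we have $h_*\to1$ and $\mathcal C\to\infty$, so both bounds are $(2+o(1))\,\mathcal C$.

**Remark 2.** Put $\chi=\sigma_+/\sigma_-$ and $\kappa=\beta_x/\gamma$, and let $\mu>0$ be a small relative margin.

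- If $\epsilon_g=0$ and $\epsilon\beta_z=(1-\mu)\gamma$, the cost is $\Theta(\chi\sqrt{\kappa/\mu})$ products per factor $e$ of accuracy.
- If $\epsilon=0$ and $\epsilon_g=(1-\mu)\epsilon_g^*$, the cost is $\Theta(\chi\sqrt\kappa/\mu)$.

Thus no method achieves a square-root dependence on the margin of the constraints, even with complete knowledge of the distribution maps.

**Remark 3.** For $\epsilon=\epsilon_g=0$, the dual problem has condition number at most $\Gamma^2$. Applied to it, the optimal composite gradient method of [11] guarantees the rate $1-1/\Gamma$ per pair of products and one minimization. Corollary 1 gives $(\Gamma-1)/(\Gamma+1)$ at the same cost, which asymptotically doubles the exponent for large $\Gamma$. This is consistent with the lower bound of [10], because here the loss is known and only the linear map is hidden.

## 5 Conclusion

Under Assumptions 1–4, system (4) gives the optimal dimension-independent rate per round of matrix–vector products. It limits every improvement of RPGD or RDA that accesses the constraint matrix in this way, and Algorithm 1 attains it. The lower bound does not cover methods that factorize $G$, or problems of fixed small dimension.

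Two questions remain. We have not optimized the constant $M$. For $\epsilon_g>0$, we have determined the exponent per individual product only within the bounds of Corollary 1.

## Appendix. Proof of Theorem 1

We begin with an identity for the underlying recursion.

**Lemma 4.** *Let $K$ be a skew-adjoint operator on a Euclidean space with $\alpha\rho\|K\|\le1$. Suppose*
$$\hat u+\alpha\hat a=u_{t-1}-\alpha Ku_t,\qquad u_{t+1}=(1+\rho^2)\hat u-\rho^2u_{t-1}.\tag{11}$$
*Put $V_t=\|u_t\|^2+\rho^2\|u_{t-1}\|^2+2\alpha\rho^2\langle u_t,Ku_{t-1}\rangle$. Then*
$$V_t\ge\rho^2\|\hat u+\alpha\hat a\|^2,\qquad V_{t+1}=\rho^2V_t-(1-\rho^4)\langle\hat a-\hat u,\hat u\rangle.$$

*Proof of Lemma 4:* Let $D=\|u_t\|^2-\alpha^2\rho^2\|Ku_t\|^2\ge0$. By skew-adjointness and (11),
$$V_t=\rho^2\|u_{t-1}-\alpha Ku_t\|^2+D=\rho^2\|\hat u+\alpha\hat a\|^2+D,$$
$$V_{t+1}=\|u_{t+1}+\alpha\rho^2Ku_t\|^2+\rho^2D=\|\hat u-\alpha\rho^2\hat a\|^2+\rho^2D.$$
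Expand $V_{t+1}-\rho^2V_t$ and use $2\alpha\rho^2=1-\rho^2$. $\square$

**The enlarged space.** Let $W=(GG^{\rm T}-\sigma_-^2I)^{1/2}$. For $u=(y,\phi,\lambda)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$, define
$$\|u\|_\circ^2=\nu^{-1}\|y\|^2+\theta\|\phi\|^2+\tau\|\lambda\|^2,\qquad Ku=\big(\nu G^{\rm T}\lambda,\ W\lambda,\ -\tau^{-1}(Gy+\theta W\phi)\big).$$
The operator $K$ is skew-adjoint for this norm. It exchanges the last block with the first two, so its norm is attained on the last block. Since $\nu+\theta=1/(1-r)$,
$$\|K(0,0,\lambda)\|_\circ^2=\frac{\|G^{\rm T}\lambda\|^2}{1-r}-\frac{\sigma_-^2\|\lambda\|^2}{1+r}\le\frac{\tau\|\lambda\|^2}{\sinh^2\omega}.$$
As $\alpha\rho=\sinh\omega$, we get $\alpha\rho\|K\|_\circ\le1$.

Put $u_t=(y_t,-W\zeta_t,\lambda_t)$. The last block of $Ku_t$ is $-\tau^{-1}(Gv_t+\theta\sigma_-^2\zeta_t)$. Define
$$\hat\phi=-W\frac{\zeta_{t-1}+\alpha\lambda_t}{1+\alpha},\qquad\hat u=(\hat y,\hat\phi,\hat\lambda),\qquad\hat a=\Big(\nu F_{t+1},\ \hat\phi,\ \frac{\xi(x_{t+1-j})+\theta\sigma_-^2\hat\lambda+\hat n}{\tau}\Big).$$
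Steps 2–4 of Algorithm 1 give (11) for some $\hat n$ in the normal cone of $\mathbb R^m_+$ at $\hat\lambda$. For the middle block, this uses $(1+\rho^2)/(1+\alpha)=2\rho^2$.

Next, put $F_s=\nabla f_{x_s}(x_s)$, $\phi_s=-W\lambda_s$ and $n_s=Gx_s-\xi(x_s)$, and define
$$u_s=(x_s-\theta F_s,\ \phi_s,\ \lambda_s),\qquad a_s=\Big(\nu F_s,\ \phi_s,\ \frac{\xi(x_s)+\theta\sigma_-^2\lambda_s+n_s}{\tau}\Big).$$
By (1), $a_s=-Ku_s$, and $n_s$ lies in the normal cone at $\lambda_s$. Hence (11) also holds for the errors $u_t-u_s$, $\hat u-u_s$ and $\hat a-a_s$. From now on, $V_t$ refers to these errors.

**The decrease.** We bound
$$\Pi=\big\langle(\hat a-a_s)-(\hat u-u_s),\ \hat u-u_s\big\rangle_\circ$$
block by block. Write $d_t=x_t-x_s$ and $E=F_{t+1}-F_s-d_{t+1}$.

In the first block, $\hat u-u_s$ equals $(rd_{t+1}-E)/(1+r)$, and the other factor equals $(rd_{t+1}+E)/(1-r)$. This block therefore contributes
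$$\frac{r^2\|d_{t+1}\|^2-\|E\|^2}{2r}.$$
By (2), the Cauchy–Schwarz inequality and $h=h_0+h_1\rho^{-i}$,
$$\|E\|^2\le h\big(h_0\|d_{t+1}\|^2+h_1\rho^i\|d_{t+1-i}\|^2\big)=h^2\|d_{t+1}\|^2-\frac{ihh_1}\rho\big(\|d_{t+1}\|^2-\rho^2\|d_t\|^2\big).$$
So the contribution of the first block is at least
$$\frac k{4r}\|d_{t+1}\|^2+\frac{ihh_1}{2r\rho}\big(\|d_{t+1}\|^2-\rho^2\|d_t\|^2\big).\tag{12}$$

The second block contributes zero.

For the third block, (3) and (4) give
$$\theta\sigma_-^2-\tau=\frac{\sigma_-^2\cosh^2\omega}{1+r}-\frac{\sigma_+^2\sinh^2\omega}{1-r}=c^2rk,\qquad\epsilon_g=\rho^jck.$$
Since the normal cone is monotone, this block contributes at least
$$c^2rk\|\hat\lambda-\lambda_s\|^2-\rho^jck\|d_{t+1-j}\|\,\|\hat\lambda-\lambda_s\|\ \ge\ -\frac k{4r}\rho^{2j}\|d_{t+1-j}\|^2.\tag{13}$$

Adding (12) and (13) yields
$$\Pi\ge\pi_0\big(\|d_{t+1}\|^2-\rho^2\|d_t\|^2\big),\qquad\pi_0=\frac{jk}{4r}+\frac{ihh_1}{2r\rho}\ge0.$$
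By Lemma 4, the quantity $U_t=V_t+(1-\rho^4)\pi_0\|d_t\|^2$ satisfies $U_{t+1}\le\rho^2U_t$. Thus $V_t\le\rho^{2t}U_0$.

**The error in the decision.** The first block of $(\hat u-u_s)+\alpha(\hat a-a_s)$ is $(1+\eta)d_{t+1}+\eta E$. The inequality in Lemma 4 therefore gives
$$\|(1+\eta)d_{t+1}+\eta E\|\le\rho^{t-1}\sqrt{\nu U_0}.\tag{14}$$
Let $H=\max_{0\le t\le N}\rho^{-t}\|d_t\|$. Either $H=\|d_0\|$, or the maximum is attained at an index $t+1\ge1$. In the second case, $\|E\|\le hH\rho^{t+1}$ by (2). Using (7) and (14), we conclude in both cases that
$$H\le\max\Big\{\|d_0\|,\ \frac{\sqrt{\nu U_0}}{\rho^2(1+\eta-|\eta|h)}\Big\}.$$

It remains to bound $U_0$. Since $u_{-1}=u_0$ and $K$ is skew-adjoint, $V_0=(1+\rho^2)\|u_0-u_s\|_\circ^2$, where
$$u_0-u_s=\big(d_0+\theta G^{\rm T}(\lambda_0-\lambda_s),\ -W(\lambda_0-\lambda_s),\ \lambda_0-\lambda_s\big).$$
Both $\|G\|_2$ and $\|W\|_2$ are at most $\sigma_+$. Hence $U_0$ is at most $R_0^2$ times a constant depending only on the parameters, and $H\le MR_0$. $\square$
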